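# The Statistical Price of Damping-Free Preconditioning in Over-parameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Han, Tang, Tang and Wang proposed alternating preconditioned gradient descent (APGD) for recovering a rank-$r_\star$ matrix with factors of width $r>r_\star$. APGD needs no damping parameter, but its guarantees scale with $r$. Plain and damped gradient methods, started from a small point and stopped early, have guarantees that scale with $r_\star$. We prove that this gap belongs to the algorithm. For Gaussian measurements of a rectangular matrix, the squared error of APGD is at least of order $\nu^2rn/m$, unless the starting point is already that accurate. Shrinking the initialization, adapting the step sizes and stopping at the best iteration do not help, apart from at most one exceptional iterate when the step size is large and constant. With $m\ll rn$ measurements, APGD cannot halve its initial error even without noise. For square matrices, the sample-size bound persists for small initializations, and the error bound persists up to logarithmic factors for runs that converge in logarithmic time. A matching upper bound shows that both orders are exact.

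## I. Introduction

In matrix sensing, an unknown matrix $X_\star\in\mathbb R^{n_1\times n_2}$ of rank $r_\star$ is observed through
$$y=\mathcal A(X_\star)+s,\qquad \mathcal A(X)_i=\langle A_i,X\rangle,\quad i=1,\dots,m. \tag{1}$$
The entries of the $A_i$ are independent $\mathcal N(0,1/m)$ variables, and the noise has norm $\nu=\|s\|_2$. Let $n=\max\{n_1,n_2\}$, and let $\kappa$ be the condition number of $X_\star$.

Factored methods minimize $f(X)=\frac12\|\mathcal A(X)-y\|_2^2$ over products $X=LR^\top$ whose factors have $r$ columns. Since $r_\star$ is unknown, $r$ is chosen generously. This choice has two possible costs.

- **Recovery error.** The minimax squared error is of order $\nu^2r_\star n/m$ [2]. An estimator that fits noise with all $r$ columns incurs $\nu^2rn/m$.
- **Sample size.** Order $r_\star n$ measurements determine $X_\star$, but the factored model has order $rn$ parameters.

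### A. With damping, the true rank sets the cost

Both costs can be avoided. Gradient descent (GD) from a small random point keeps its surplus columns small while it learns the signal [8]–[10]. ScaledGD($\lambda$) retains this property while preconditioning with $(L^\top L+\lambda I)^{-1}$, provided the damping parameter $\lambda$ is well chosen [6].

Liu et al. [1] removed $\lambda$ by updating the factors in turn. Their algorithm, APGD, is
$$\begin{aligned}L_{t+1}&=L_t-\eta_t\nabla f(L_tR_t^\top)\,R_t(R_t^\top R_t)^\dagger,\\ R_{t+1}&=R_t-\eta_t\nabla f(L_{t+1}R_t^\top)^\top L_{t+1}(L_{t+1}^\top L_{t+1})^\dagger,\end{aligned}\tag{2}$$
with estimates $X_t=L_tR_t^\top$. They state a squared error of $O(\nu^2rn\log n/m)$. In their over-parameterized experiment, GD from a small point is much slower than APGD but somewhat more accurate. This leaves a question open: **can some initialization, step-size schedule or stopping rule give APGD guarantees in terms of $r_\star$?**

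### B. Without damping, the estimated rank sets the cost

Our lower bounds answer this question in the negative.

**Theorem 1 (Informal).** *Let $r$ be a large multiple of $r_\star$. Suppose that the aspect ratio is bounded away from one, or that $r$ is proportional to $n$. The following hold with high probability.*

1. *With noise and enough measurements, APGD from a data-independent, small or spectral initialization, with any step sizes in $(0,0.9]$, satisfies*
$$\inf_{t\ge0}\|X_t-X_\star\|_F^2\gtrsim\min\Big\{\|X_0-X_\star\|_F^2,\ \frac{\nu^2rn}{m}\Big\}.$$
*For the larger constant step sizes allowed in [1], at most one iterate violates this bound.*
2. *Without noise and with $m\ll rn$, APGD from a data-independent initialization never halves its initial error.*
3. *With $m\gtrsim rn$, APGD started near $X_\star$ reaches squared error $O(\nu^2rn/m)$ at a linear rate.*

**Table I.** Guarantees under over-parameterization. Logarithms are omitted from sample sizes.

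| method | asymmetric | measurements | squared error |
|---|---|---|---|
| GD, small start [9] | no | $\mathrm{poly}(\kappa,r_\star)\,n$ | $O(\kappa^2\nu^2r_\star n/m)$ |
| GD, small start [10] | yes | $O(\kappa^6r_\star^2n)$ | noiseless only |
| ScaledGD($\lambda$) [6] | no | $\mathrm{poly}(\kappa)\,r_\star^2n$ | $\mathrm{poly}(\kappa)\,\nu^2r_\star n/m$ |
| APGD [1] | yes | $O(\kappa^2r^2n)$ | $O(\nu^2rn\log n/m)$ |
| APGD, this paper | yes | $\Theta(rn)$, local start | $\Theta(\nu^2rn/m)$ |

The contributions are the following.

- We prove an error lower bound along the whole trajectory of APGD, for every target and every condition number. It rules out even an oracle stopping rule.
- We prove that APGD needs order $rn$ measurements, however small its initialization. For $r_\star=1$ and $r=\sqrt n$, this is $n^{3/2}$, whereas GD needs $O(n)$.
- We extend both bounds to square matrices, where some subspaces nearly avoid the noise. This requires showing that APGD does not find those subspaces.

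## II. Related work

**Preconditioning.** ScaledGD [3] treats the exact-rank problem, and damped versions handle over-parameterization [4]–[6]. Alternating scaled updates predate [1]; see [26]. The error bounds in [1], [5], [7] scale with $r$. Xu et al. [6] obtained a bound in terms of $r_\star$ and drew attention to the difference. All of these are upper bounds.

**Over-parameterization.** Known lower bounds show that surplus rank slows GD down [11], [12]. Other work studies how implicit bias depends on the initialization [13], and how the sensitivity of stationary points depends on $r$ [14]. It is also known that the linearized dynamics associated with a *large* initialization fail to recover the target [15], [17], [18].

The closest idea is due to Kerekes et al. [16]. They observed that natural gradient descent is invariant to reparameterization and can therefore lose the bias that a factorization provides. Similarly, when $r=\min\{n_1,n_2\}$, one half-step of APGD is an ordinary gradient step on $X$. For smaller $r$ the dynamics remain nonlinear, and we know of no earlier lower bound on their error or sample size.

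**Proof techniques.** Lemma 4 adapts the path-length argument of Oymak and Soltanolkotabi [17]. Gaussian conditioning [19] and its use against adaptive matrix–vector queries [20] are established tools, as is comparison with an auxiliary sequence [21]. Our upper bound uses a curvature estimate from Riemannian optimization [22] and the warm start of [23].

## III. Main results

### A. Preliminaries

**Notation.** We assume $1\le r_\star\le r\le\min\{n_1,n_2\}$ and $r\ge2$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $\sigma_\star=\sigma_{r_\star}(X_\star)$, and $P_M$ for the projector onto the column space of $M$. The positive absolute constants $c,C$ may change from line to line. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large.

The noise $s$ is an arbitrary fixed vector. Noise and initializations independent of $\mathcal A$ are covered by conditioning. For example, $s_i\sim\mathcal N(0,\nu^2/m)$ gives $\|s\|_2\approx\nu$. Set
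$$\Lambda=\frac{rn}{m},\qquad \xi=\nu\sqrt{\frac{rn}m},\qquad \gamma=\frac{|n_1-n_2|+r}{n}\in(0,1].$$
The shape parameter $\gamma$ is at least $1/2$ if $n_1\ge2n_2$. It equals $1/2$ in the over-parameterized sensing experiments of [1].

Let $\delta$ be the smallest number such that $\big|\|\mathcal A(M)\|_2^2-\|M\|_F^2\big|\le\delta\|M\|_F^2$ whenever $\operatorname{rank}M\le4r$. Let $\ell$ be the maximum of $\|\mathcal A(M)\|_2^2/\|M\|_F^2$ over $\operatorname{rank}M\le2r$.

**Definition 1.** A step size is *admissible* if $0<\eta\le3/(2\ell)$. A run of APGD is *regular* if all $L_t,R_t$ have rank $r$.

Every step size allowed by the theorems of [1] is admissible.

Regularity is generic. For fixed full-rank $L_0,R_0$ and fixed step sizes, each Gram determinant is a rational function of $\mathcal A$ that is nonzero at $\mathcal A=0$. The run is therefore regular almost surely. The same argument in the variable $\eta$ shows that, for any data and any full-rank start, all but countably many constant step sizes give a regular run.

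### B. Main theorems for over-parameterized matrix sensing

For $\nu>0$, write $S=2+\|X_0-X_\star\|_F/\xi$. The spectral initialization is the best rank-$r$ approximation of $\mathcal A^*(y)$. All proofs are in the Appendix.

**Theorem 2 (Recovery error).** *Let $\nu>0$ and $r\ge C\gamma^{-4}r_\star$. With probability at least $1-Ce^{-cn}$, all regular runs satisfy the following.*

*(a) Let $X_0$ be one of:*

- *(i) a matrix fixed in advance, of any size;*
- *(ii) any matrix, possibly data-dependent, with $\|X_0\|_F\le c\gamma^2\|X_\star\|_F$;*
- *(iii) the spectral initialization.*

*If $m\ge C\gamma^{-4}rn\log^2S$, then for every sequence $\eta_t\in(0,0.9]$, even a data-dependent one,*
$$\|X_t-X_\star\|_F\ge c\gamma^2\min\{\|X_0-X_\star\|_F,\ \xi\}\quad\text{for all }t. \tag{3}$$
*In case (iii), the minimum is at least $c\xi$.*

*(b) For every $m$, every $X_0$ and every constant admissible step size $\eta$, at most one index $t$ satisfies $\|X_t-X_\star\|_F\le c\gamma^2\eta\,\xi$.*

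**Theorem 3 (Sample size).** *(a) Let $m\le c\gamma^4rn$. With probability at least $1-Ce^{-c\gamma^2rn}$, every regular run with admissible step sizes satisfies*
$$\sup_t\|X_t-X_0\|_F\le C\gamma^{-2}\sqrt{\frac m{rn}}\;\|y-\mathcal A(X_0)\|_2 .$$

*(b) For each $\theta\in(0,1/5]$ there are $c_\theta,C_\theta>0$ such that the following holds for every shape. Let $m\le c_\theta rn$, fix full-rank $L_0,R_0$, and let $\eta=\theta m/(rn)$. With probability at least $1-C_\theta e^{-c_\theta n}$, if $\eta$ is admissible and $\|X_0\|_F\le c_\theta\sqrt{m/(rn)}\,\|y\|_2$, then*
$$\sup_t\|X_t\|_F\le C_\theta\sqrt{\frac m{rn}}\;\|y\|_2 .$$

**Theorem 4 (Matching upper bound).** *Let $m\ge Crn$ and $\xi\le c\sigma_\star$. With probability at least $1-Ce^{-cn}$, every run with a constant admissible step size and $\|X_0-X_\star\|_F\le c\sigma_\star$ satisfies*
$$\|X_t-X_\star\|_F^2\le C(1+\eta/4)^{-t}\|X_0-X_\star\|_F^2+C\xi^2 .$$
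*Such an $X_0$ is produced by $O(\log(2\kappa r_\star))$ projected gradient steps from zero. The spectral initialization suffices if $m\ge C\kappa^2r_\star rn$.*

**Recovery error.** By Theorems 2 and 4, the error bound in [1, Theorem 2] can be improved by the factor $\log n$ and by no more than that in order. In particular, $r$ cannot be replaced by $r_\star$.

**Sample size.** Suppose $s=0$ and $X_0$ is fixed. Then $\|y-\mathcal A(X_0)\|_2\le2\|X_0-X_\star\|_F$ with probability at least $1-e^{-m/2}$. Theorem 3(a) gives
$$\inf_t\|X_t-X_\star\|_F\ge\Big(1-C\gamma^{-2}\sqrt{m/(rn)}\Big)\|X_0-X_\star\|_F ,$$
however close $X_0$ is to zero or to $X_\star$. For $\gamma$ bounded below, the threshold for local convergence is thus of order $rn$. Part (b) says that a small start stays small when $m\ll rn$, also for square matrices.

**Step size.** When $m\le rn$, we have $\ell\asymp rn/m$ with high probability. The step in Theorem 3(b) is then a constant fraction of the largest admissible one, and every $\theta\le1/40$ is admissible.

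**Remark 1.** Theorem 4 is proved independently of [1], because the one-sided gradient dominance in [1, Lemma 3] does not hold as stated. For an isometric $\mathcal A$, the point $LR^\top=X_\star P_R$ has zero noiseless gradient in $L$. It can be arbitrarily close to $X_\star$ without being equal to it. Our proof uses the two half-steps together.

### C. Extension to square matrices

If $n_1\approx n_2$ and $r\ll n$, then $\gamma$ is small and Theorem 2 is weak. The next result covers this case. For an integer $T\ge2$, let $\gamma_T=1/T$ if $T^3r\le cn$, and $\gamma_T=\gamma$ otherwise. Since $\gamma\ge r/n$, we always have $\gamma_T\ge cT^{-3}$.

**Theorem 5.** *Let $\nu>0$, with no assumption on the shape.*

*(a) Fix full-rank $L_0,R_0$ and a constant step size $\eta\in(0,0.9]$. Suppose $r\ge C\gamma_T^{-4}r_\star$ and $m\ge C\gamma_T^{-4}rn\log^2S$. With probability at least $1-Ce^{-cn/T^2}$, the bound in (3) holds with $\gamma_T$ in place of $\gamma$ for all $t\le2T$. It holds for all $t$ if, in addition,*
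$$T\ge C\eta^{-1}\log(ST)\quad\text{and}\quad \max\{\|X_T-X_\star\|_F,\xi\}\le c\sigma_\star .$$

*(b) Suppose $r\ge Cr_\star$, $m\ge Crn$ and $\|X_\star\|_F\le c\nu$. With probability at least $1-Ce^{-cn}$, spectrally initialized APGD with any admissible step sizes satisfies $\inf_t\|X_t-X_\star\|_F\ge c\xi$.*

By part (a), a run that enters the local basin in polylogarithmic time never improves on $\min\{\|X_0-X_\star\|_F,\xi\}$ by more than a polylogarithmic factor. Part (b) loses no such factor. Its hypothesis bounds the signal-to-noise ratio of one measurement, and is compatible with $\sigma_\star\gg\xi$ when $m$ is large.

## IV. Key idea and proof sketch

### A. The statistical role of damping

A damped update of $L$ changes the product by $-\eta\nabla f\cdot R(R^\top R+\lambda I)^{-1}R^\top$. The last factor nearly vanishes in directions where $R$ is small, so surplus columns absorb little noise. At $\lambda=0$, it becomes an orthogonal projector of rank $r$, however small those columns are.

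To use this, index the half-steps by $k$:
$$W_{2t}=X_t,\qquad W_{2t+1}=L_{t+1}R_t^\top,\qquad h_{2t}=h_{2t+1}=\eta_t,$$
$$\mathcal P_{2t}M=MP_{R_t},\qquad \mathcal P_{2t+1}M=P_{L_{t+1}}M.$$
Each $\mathcal P_k$ is an orthogonal projection onto a space of matrices of rank at most $r$. It fixes both $W_k$ and $W_{k+1}$.

Let $E_k=W_k-X_\star$, $N=\mathcal A^*(s)$ and $\Delta=\mathcal A^*\mathcal A-I$. Then (2) reads
$$W_{k+1}=W_k-h_k\mathcal P_k\nabla f(W_k)=(1-h_k)W_k+h_k\mathcal P_k(X_\star+N-\Delta E_k). \tag{4}$$
We also write
$$e_k=\|E_k\|_F,\qquad w_k=y-\mathcal A(W_k),\qquad g_k=\|\mathcal P_k\nabla f(W_k)\|_F,$$
$$\Gamma_t^2=g_{2t}^2+g_{2t+1}^2,\qquad F_k=f(W_k)-f(X_\star)=\tfrac12\|\mathcal A(E_k)\|_2^2-\langle N,E_k\rangle .$$

For $\tau\in(0,1]$, call iteration $t$ *$\tau$-exposed* if
$$\max\{\|\mathcal P_{2t}N\|_F,\ \|\mathcal P_{2t+1}N\|_F\}\ge\tau\xi .$$

### B. Why early stopping does not help

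An exposed iteration cannot stay near $X_\star$. The harder point is that the trajectory cannot even pass close to $X_\star$, since new noise could in principle cancel old error.

We rule this out by tracking a signed quantity. Let $\mathcal QM=(I-P_{X_\star})M(I-P_{X_\star^\top})$. Each $\mathcal P_k$ multiplies on one side only, so $\mathcal Q\mathcal P_kX_\star=0$. The signal term in (4) therefore drops out of the recursion for
$$b_k=\langle W_k,\mathcal QN\rangle ,$$
and each exposed iteration contributes a positive term to $b_k$.

**Remark 2.** The constants in Theorem 2(a) must deteriorate as $\eta\to1$. Take $n_1\gg n_2$, and let $X_\star$ and $\delta$ tend to zero with $\xi$ fixed. Set $\eta=1-\epsilon^2$ and $X_0=\epsilon^{-3}\xi r^{-1/2}UV^\top$, where $U,V$ are fixed and have $r$ orthonormal columns. By (4), $W_1=\epsilon^{-1}\xi r^{-1/2}(U+O(\epsilon))V^\top$. Hence $X_1=\epsilon^2W_1+\eta P_{L_1}N$ has Frobenius norm $O(\epsilon+\sqrt{n_2/n_1})\,\xi$. The exceptional iterate in Theorem 2(b) can thus occur.

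### C. Proof outline

The first lemma records descent and relates exposure to the gradient.

**Lemma 1.** *For admissible step sizes,*
$$F_{k+1}\le F_k-\tfrac14h_kg_k^2,\qquad \|\mathcal P_k\nabla f(W_{k+1})\|_F\le g_k. \tag{5}$$
*If iteration $t$ is $\tau$-exposed, then*
$$\tau\xi\le\Gamma_t+\ell e_{2t+1}\le\tfrac52\Gamma_t+\ell e_{2t}. \tag{6}$$

When $\gamma$ is not small, no subspace avoids the noise.

**Lemma 2.** *Let $n_1\ge n_2$, and let $\psi(w)=\min_P\|\mathcal A^*(w)P\|_F$, where $P$ ranges over rank-$r$ orthogonal projectors. Each statement below holds with probability at least $1-Ce^{-c\gamma^2rn}$.*

*(a) For a fixed $w$, $\psi(w)\ge\frac{\gamma}{10}\sqrt\Lambda\,\|w\|_2$.*

*(b) If $m\le c\gamma^4rn$, then $\psi(w)\ge\frac\gamma{20}\sqrt\Lambda\,\|w\|_2$ for all $w$.*

*If $n_1<n_2$, the same holds with $P$ acting on the left.*

The next two lemmas are deterministic. They give the error bound and the sample-size bound, respectively.

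**Lemma 3.** *Suppose that $\|N\|\le3\xi/\sqrt r$, $\delta\log S\le c\tau^2$, $r_\star\le c\tau^2r$ and $b_0\ge-c\tau^2\xi e_0$. If all iterations before $t$ are $\tau$-exposed and use step sizes in $(0,0.9]$, then $e_{2t}\ge c\tau^2\min\{e_0,\xi\}$.*

**Lemma 4.** *Suppose that $\ell\le49\Lambda$ and the step sizes are admissible. Suppose that each iteration $t_0\le t<t_1$ has a half-step $k$ with $g_k\ge\tau\sqrt\Lambda\,\|w_k\|_2$. Then*
$$\|X_{t_1}-X_{t_0}\|_F\le56\,\tau^{-2}\Lambda^{-1/2}\|w_{2t_0}\|_2 .$$

A square Gaussian matrix has small singular values, so some subspaces do nearly avoid the noise. However, APGD accesses $N$ only through a few matrix products per iteration, and finding such a subspace takes many rounds.

**Lemma 5.** *Fix full-rank $L_0,R_0$ and the step sizes. Let $\nu>0$ and $T^3r\le cn$. With probability at least $1-Ce^{-cn/T^2}$, every iteration $t\le2T$ is $(c/T)$-exposed.*

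Theorem 3(b) concerns all times and needs a different argument. We compare APGD with a run that has only one measurement. That run converges quickly, and its limit is surrounded by a region that the true run cannot leave.

## V. Conclusion

Removing the damping parameter makes every column of the factorization absorb noise at the same rate. As a result, the error and sample size of APGD are governed by the estimated rank, while those of GD and ScaledGD($\lambda$) can be governed by the true rank.

Some cases remain open. When $m$ lies between the ranges of Theorems 3(a) and 2(a), our only bound for general initializations is Theorem 2(b). For nearly square matrices with $r\ll n$, the general error bound loses powers of $T$, and the sample-size bound requires a small start and a step size of order $1/\ell$. Finally, the bounds concern the iterates themselves. They do not exclude gains from an added step that selects the rank and refits.

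## References

[1] Z. Liu, Z. Han, Y. Tang, S. Tang, Y. Wang, "Efficient over-parameterized matrix sensing from noisy measurements via alternating preconditioned gradient descent," arXiv:2502.00463.

[2] E. Candès, Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, 2011.

[3] T. Tong, C. Ma, Y. Chi, "Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent," *JMLR*, 2021.

[4] G. Zhang, S. Fattahi, R. Y. Zhang, "Preconditioned gradient descent for over-parameterized nonconvex matrix factorization," *NeurIPS*, 2021.

[5] G. Zhang, H.-M. Chiu, R. Y. Zhang, "Fast and accurate estimation of low-rank matrices from noisy measurements via preconditioned non-convex gradient descent," arXiv:2305.17224.

[6] X. Xu, Y. Shen, Y. Chi, C. Ma, "The power of preconditioning in overparameterized low-rank matrix sensing," arXiv:2302.01186, revised December 2025.

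[7] J. Zhuo, J. Kwon, N. Ho, C. Caramanis, "On the computational and statistical complexity of over-parameterized matrix sensing," *JMLR*, 2024.

[8] D. Stöger, M. Soltanolkotabi, "Small random initialization is akin to spectral learning," arXiv:2106.15013.

[9] L. Ding et al., "A validation approach to over-parameterized matrix and image recovery," arXiv:2209.10675.

[10] M. Soltanolkotabi, D. Stöger, C. Xie, "Implicit balancing and regularization," arXiv:2303.14244.

[11] N. Xiong, L. Ding, S. Du, "How over-parameterization slows down gradient descent in matrix sensing," arXiv:2310.01769.

[12] Y. Chen, J. Zhang, L. Zhang, "Convergence rates of factorized gradient descent for overparameterized asymmetric matrix sensing with balancing regularization," arXiv:2610.19477.

[13] A. Eftekhari, K. Zygalakis, "Limitations of implicit bias in matrix sensing," arXiv:2008.12091.

[14] R. Shi, Z. Ma, "Over-parameterization is neither robust nor fragile in matrix sensing," arXiv:2610.18318.

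[15] "Label noise improves implicit regularization in linear networks for matrix sensing," arXiv:2612.13581, Proposition 9.

[16] A. Kerekes, A. Mészáros, F. Huszár, "Depth without the magic: Inductive bias of natural gradient descent," 2021.

[17] S. Oymak, M. Soltanolkotabi, "Overparameterized nonlinear learning: Gradient descent takes the shortest path?" *ICML*, 2019.

[18] L. Chizat, E. Oyallon, F. Bach, "On lazy training in differentiable programming," *NeurIPS*, 2019.

[19] M. Bayati, A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[21] K. Lee, D. Stöger, "Randomly initialized alternating least squares," arXiv:2204.11516.

[22] K. Wei, J.-F. Cai, T. Chan, S. Leung, "Guarantees of Riemannian optimization for low rank matrix recovery," *SIAM J. Matrix Anal. Appl.*, 2016.

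[23] S. Tu et al., "Low-rank solutions of linear matrix equations via Procrustes flow," *ICML*, 2016.

[24] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

[25] K. Davidson, S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, 2001.

[26] J. Tanner, K. Wei, "Low rank matrix completion by alternating steepest descent methods," *Appl. Comput. Harmon. Anal.*, 2016.

## Appendix

### A. Preliminaries

We use four standard facts about a $p\times q$ matrix $G$ with independent $\mathcal N(0,1)$ entries.

- **(G1)** A 1-Lipschitz function of $G$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. The same bound holds below the mean [25].
- **(G2)** If $p\ge q$, then $\mathbb E\sigma_q(G)\ge\sqrt p-\sqrt q$ and $\mathbb E\|G\|\le\sqrt p+\sqrt q$ [25].
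- **(G3)** Let $\mathcal T$ be a closed set of unit vectors, and let $\omega=\mathbb E\max_{x\in\mathcal T}\langle z,x\rangle$ for standard Gaussian $z$. Then $\mathbb E\max_{\mathcal T}\|Gx\|_2\le\sqrt p+\omega$ and $\mathbb E\min_{\mathcal T}\|Gx\|_2\ge\sqrt p-1-\omega$ [24].
- **(G4)** Suppose that products $Gv$ and $u^\top G$ are revealed one at a time, with each query chosen from earlier answers and independent information. Let $P,P'$ project onto the spans of the left and right queries. Given the history, $(I-P)G(I-P')$ is standard Gaussian on its block [19].

For unit-norm matrices of rank at most $k$, (G2) gives $\omega\le2\sqrt{kn}$. By (G1) and (G3), all of them satisfy $|\|\mathcal A(M)\|_2-1|\le4\sqrt{kn/m}$, except with probability $2e^{-kn/2}$. We may therefore assume
$$\delta\le C\sqrt\Lambda\ \text{ if }\Lambda\le1,\qquad \ell\le49\Lambda\ \text{ if }\Lambda\ge1. \tag{7}$$
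Polarization gives $|\langle\Delta M,M'\rangle|\le\delta\|M\|_F\|M'\|_F$ when both ranks are at most $2r$.

The entries of $N$ are independent $\mathcal N(0,\nu^2/m)$. Hence $\|N\|\le3\xi/\sqrt r$, except with probability $e^{-n/2}$. This implies
$$\|\mathcal P_kN\|_F,\ \|\mathcal P_k\mathcal QN\|_F\le3\xi,\qquad |b_k|\le3\xi e_k,\qquad |\langle N,E_k\rangle|\le5\xi e_k. \tag{8}$$
For the middle bound, note that $\mathcal QW_k=\mathcal QE_k$ has rank at most $r$.

If $\delta\le1/20$ and the step sizes are admissible, then (5) and (8) give
$$0.45e_k^2-5\xi e_k\le F_k\le0.55e_k^2+5\xi e_k,\qquad e_k\le C(e_j+\xi)\ \text{ for }k\ge j. \tag{9}$$

### B. Proof of Lemmas 1, 2 and 4

*Lemma 1.* The eigenvalues of $h_k\mathcal P_k\mathcal A^*\mathcal A\mathcal P_k$ lie in $[0,3/2]$. Expanding the quadratic $f$ gives the first part of (5). The second follows from
$$\mathcal P_k\nabla f(W_{k+1})=(I-h_k\mathcal P_k\mathcal A^*\mathcal A\mathcal P_k)\,\mathcal P_k\nabla f(W_k).$$
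Apply $\mathcal P_{2t}$ and $\mathcal P_{2t+1}$ to the identity $N=\mathcal A^*\mathcal A(E_{2t+1})-\nabla f(W_{2t+1})$. This gives the first inequality in (6). The second follows from $e_{2t+1}\le e_{2t}+\eta_tg_{2t}$. ∎

*Lemma 2.* For a fixed unit vector $w$, the matrix $G=\sqrt m\,\mathcal A^*(w)$ is standard Gaussian. Let $G'$ consist of its first $n_2-\lfloor r/2\rfloor$ columns. Every $r$-dimensional subspace meets the corresponding coordinate subspace in dimension at least $r/2$. Hence $\min_P\|GP\|_F\ge\sqrt{r/2}\,\sigma_{\min}(G')$. By (G2) and $\lfloor r/2\rfloor\ge r/3$,
$$\mathbb E\min_P\|GP\|_F\ge\sqrt{\frac r2}\;\frac{n_1-n_2+\lfloor r/2\rfloor}{2\sqrt n}\ge\frac\gamma9\sqrt{rn}.$$
The minimum is 1-Lipschitz in $G$, so (G1) proves (a).

For (b), apply (a) on a $(\gamma/140)$-net of the unit sphere. The net has at most $(281/\gamma)^m$ points, so the union bound applies when $m\le c\gamma^4rn$. By (7), $\psi$ is $7\sqrt\Lambda$-Lipschitz, which extends the bound to the whole sphere. ∎

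*Lemma 4.* By (5), $\|w_{k+1}\|_2^2\le\|w_k\|_2^2-h_kg_k^2/2$. Therefore
$$\|w_{2t+2}\|_2\le(1-\tau^2\Lambda\eta_t/4)\|w_{2t}\|_2 .$$
Telescoping over $t_0\le t<t_1$ gives $\sum_t\eta_t\|w_{2t}\|_2\le4\|w_{2t_0}\|_2/(\tau^2\Lambda)$. Each half-step of iteration $t$ moves $W$ by at most $7\sqrt\Lambda\,\eta_t\|w_{2t}\|_2$. Summing proves the claim. ∎

### C. Proof of Lemma 3

Let $K=2t$ and $\mu=\min\{e_0,\xi\}$. We may assume $\mu>0$ and $e_K\le\mu/2$, since otherwise there is nothing to prove. The hypotheses give $\delta\le1/20$.

**The correlation recursion.** We have $\|N-\mathcal QN\|_*\le2r_\star\|N\|$ and $\|\mathcal P_kN\|\le\|N\|$. Thus
$$\langle\mathcal P_kN,\mathcal QN\rangle\ge\|\mathcal P_kN\|_F^2-18\xi^2r_\star/r.$$
Pair (4) with $\mathcal QN$ and use (8):
$$b_{k+1}\ge(1-h_k)b_k+h_k\big(\|\mathcal P_kN\|_F^2-18\xi^2r_\star/r-3\delta\xi e_k\big).$$

Put $p_j=\prod_{i=j}^{K-1}(1-h_i)$ and $\omega_j=h_jp_{j+1}=p_{j+1}-p_j$. These weights sum to $1-p_0$. Since $\omega_{2u}=(1-\eta_u)\omega_{2u+1}$, each of the two weights of an iteration is at least $1/11$ of their sum. Unrolling the recursion and using exposure gives
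$$b_K\ge p_0b_0+(1-p_0)\xi^2\Big(\frac{\tau^2}{11}-\frac{18r_\star}r\Big)-3\delta\xi\sum_{j<K}\omega_je_j. \tag{10}$$

**Bounding past errors from the endpoint.** By (4) and (8),
$$e_{j+1}+3\xi\ge\big(1-h_j(1+\delta)\big)(e_j+3\xi).$$
For $h\le0.9$ and $\delta\le1/20$,
$$1-h(1+\delta)\ge(1-h)(1-10h\delta)\ge(1-h)e^{-20h\delta}\ge(1-h)^{1+20\delta}.$$
Consequently,
$$p_j^{1+20\delta}(e_j+3\xi)\le e_K+3\xi\le4\xi. \tag{11}$$

Let $z_j=(e_j+3\xi)/(4\xi)$. By (9), $z_j\le CS$. By (11),
$$p_jz_j\le z_j^{20\delta/(1+20\delta)}\le(CS)^{20\delta}\le C.$$
Hence $e_j\le C\xi\min\{1/p_j,S\}$. Since $p_{j+1}\le10p_j$,
$$\sum_{j<K}\omega_je_j\le C\xi\int_{p_0}^1\min\{1/p,S\}\,dp\le C\xi(1-p_0)\log S .$$
The last step holds because a nonincreasing function has no larger average on $[p_0,1]$ than on $[0,1]$. Now (10) and the hypotheses give
$$b_K\ge p_0b_0+(1-p_0)\tau^2\xi^2/20.$$

**Conclusion.** Since $20\delta\le1$, inequality (11) at $j=0$ yields
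$$2(1-p_0)\ge1-p_0^2\ge\frac{e_0-e_K}{e_0+3\xi}\ge\frac{\mu}{8\xi}.$$
Also, $p_0e_0\le\min\{e_0,C\xi\}\le C\mu$. Therefore
$$3\xi e_K\ge b_K\ge\Big(\frac1{320}-Cc\Big)\tau^2\xi\mu ,$$
which proves the lemma for small $c$. ∎

### D. Proof of Theorem 2

Apply Lemma 2(a) with $w=s$. Every iteration of every regular run is then $\tau$-exposed, with $\tau=\gamma/10$.

**Part (b).** Suppose that two indices $t<t'$ have errors at most $\epsilon=c\tau^2\eta\xi$. Then $\ell\epsilon\le\tau\xi/2$, so (6) gives $\Gamma_t\ge\tau\xi/5$. By (5) and (8),
$$\frac{\eta\tau^2\xi^2}{100}\le F_{2t}-F_{2t'}\le\frac\ell2\epsilon^2+10\xi\epsilon\le11\xi\epsilon .$$
This is impossible for $c<1/1100$.

**Part (a).** By (7) and Lemma 3, it suffices to check that $b_0\ge-c\tau^2\xi e_0$.

In case (i), $b_0$ is centered Gaussian with variance at most $\nu^2e_0^2/m$. Hence $b_0\ge-\xi e_0/\sqrt r$, except with probability $e^{-n/2}$.

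In case (ii), $|b_0|\le3\xi\|X_0\|_F$ and $e_0\ge\|X_\star\|_F/2$.

In case (iii), let $\Psi=\mathcal A^*(y)-X_\star=\Delta X_\star+N$. With probability at least $1-Ce^{-cn}$,
$$\|\Delta X_\star\|\le C\sqrt{n/m}\,\|X_\star\|_F,\qquad |\langle N,X_\star\rangle|\le\nu\sqrt{n/m}\,\|X_\star\|_F .$$
The first bound follows from Bernstein's inequality on a net of rank-one matrices, and the second from (G1). It follows that $\|y\|_2^2\asymp\|X_\star\|_F^2+\nu^2$ and $\|\Psi\|\le C\sqrt{n/m}\,\|y\|_2$.

Condition on all the matrices $A_i-\mathcal QA_i$, which determine $y$. The range of $\mathcal Q$ contains a fixed subspace of dimension $(n-r_\star)(r-r_\star)$ whose elements have rank at most $r-r_\star$. Let $\Pi$ project onto it. Then $\Pi\Psi$ has independent $\mathcal N(0,\|y\|_2^2/m)$ coordinates. Comparing the best approximation $X_0$ with the candidate $X_\star+\Pi\Psi$ gives, with probability at least $1-e^{-crn}$,
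$$e_0^2-2\langle\Psi,E_0\rangle\le-\|\Pi\Psi\|_F^2\le-\tfrac12\Lambda\|y\|_2^2. \tag{12}$$
Thus $\langle\Psi,E_0\rangle\ge0$. Since $\langle\Psi,E_0\rangle\le C\sqrt\Lambda\,\|y\|_2e_0$, we also obtain $e_0\asymp\sqrt\Lambda\,\|y\|_2\gtrsim\xi$.

Write $s=\beta y+s'$ with $s'\perp y$. Then
$$b_0=\beta\langle\mathcal QE_0,\Psi\rangle+\langle\mathcal QE_0,\mathcal Q\mathcal A^*(s')\rangle .$$
The matrix $\mathcal Q\mathcal A^*(s')$ is conditionally independent of $\mathcal A^*(y)$, and hence of $X_0$. As in case (i), the second term is at least $-\xi e_0/\sqrt r$. For the first term there are two cases.

- If $\beta\ge0$, then $\beta\le\nu/\|y\|_2$. The matrix $E_0-\mathcal QE_0$ has rank at most $2r_\star$, so $\langle\mathcal QE_0,\Psi\rangle\ge-\sqrt{2r_\star}\,\|\Psi\|e_0$. The term is at least $-C\sqrt{r_\star/r}\,\xi e_0$.
- If $\beta<0$, the identity $\beta\|y\|_2^2=\nu^2+\langle N,X_\star\rangle$ gives $|\beta|\le C\nu\sqrt{n/m}/\|y\|_2$. The term is at least $-|\beta|\sqrt r\,\|\Psi\|e_0\ge-C\sqrt{n/m}\,\xi e_0$.

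In both cases $b_0\ge-C\sqrt{r_\star/r}\,\xi e_0$, which suffices. ∎

### E. Proof of Theorem 3

Since $g_k=\|\mathcal P_k\mathcal A^*(w_k)\|_F$, part (a) follows from Lemma 2(b) and Lemma 4.

For part (b), we choose a large even integer $K$, then a small $\epsilon>0$, then $c_\theta$, all depending only on $\theta$. Every probabilistic estimate below fails with probability at most $C_\theta e^{-c_\theta n}$. The run is regular almost surely. If $\gamma\ge1/(100K)$, part (a) and (7) give the result. We therefore assume $|n_1-n_2|+r\le n/(100K)$.

**Step 1: Rescaling and decoupling.** Put
$$\mathcal B=\mathcal A/\sqrt\Lambda,\qquad u=y/\|y\|_2,\qquad \hat W_k=\sqrt\Lambda\,W_k/\|y\|_2,\qquad \hat w_k=u-\mathcal B(\hat W_k).$$
Then $\hat W_{k+1}=\hat W_k+\theta\mathcal P_k\mathcal B^*(\hat w_k)$ and $\|\hat W_0\|_F\le\epsilon$. By (7), $\mathcal B$ has norm at most 7 on matrices of rank at most $2r$. We will show that $\|\hat W_{2t}\|_F\le3$ for all $t$.

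Obtain $\mathcal B_0$ from $\mathcal B$ by resampling its value in the direction $X_\star$ and leaving it unchanged on the orthogonal complement. Then $\mathcal B_0$ is independent of $y$, and $\|\mathcal B-\mathcal B_0\|\le\epsilon$ because $m\le c_\theta rn$. Decompose
$$\mathcal B_0(M)=\langle D,M\rangle u+\mathcal B'(M),\qquad D=\mathcal B_0^*(u).$$
Given $y$, the matrix $\sqrt{rn}\,D$ is standard Gaussian and independent of $\mathcal B'$. We may assume $\|D\|\le2.1/\sqrt r$ and $\|\mathcal P_0D\|_F\ge1/2$.

**Step 2: A run with one measurement.** Define $M_0=0$ and
$$M_{k+1}=M_k+\theta a_k\tilde{\mathcal P}_kD,\qquad a_k=1-\langle D,M_k\rangle .$$
Here $\tilde{\mathcal P}_0=\mathcal P_0$. For odd $k$, $\tilde{\mathcal P}_k$ multiplies on the left by $P_{M_k}$. For even $k\ge2$, it multiplies on the right by $P_{M_k^\top}$.

Let $d_k=\|\tilde{\mathcal P}_kD\|_F$. Then $a_{k+1}=(1-\theta d_k^2)a_k$ and $\theta d_k^2\le0.9$, so $a_k>0$.

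We claim that $d_k\ge1/2$ and $\langle D,M_k\rangle\ge\|M_k\|_F/2$ for all $k$. Both hold at $k=0$. If they hold at $k$, then
$$\langle D,M_{k+1}\rangle=\langle D,M_k\rangle+\theta a_kd_k^2\ge\tfrac12\big(\|M_k\|_F+\theta a_kd_k\big)\ge\tfrac12\|M_{k+1}\|_F .$$
The matrix $M_{k+1}$ is nonzero and is fixed by $\tilde{\mathcal P}_{k+1}$. Cauchy–Schwarz then gives $d_{k+1}\ge1/2$, proving the claim. It follows that
$$10^{-k}\le a_k\le(1-\theta/4)^k,\qquad\|M_k\|_F\le2,\qquad\|M_k\|\le9/\sqrt r .$$

**Step 3: The auxiliary iterates are well conditioned.** Let $Q_0$ be an orthonormal basis for the columns of $R_0$. Put $D_k=D$ for even $k$ and $D_k=D^\top$ for odd $k$. Remove from $D_kQ_k$ its projection onto $Q_{k-1},Q_{k-3},\dots$, and write the remainder as $Q_{k+1}\Theta_k$, with $Q_{k+1}$ orthonormal.

For $k\le K$, (G4) shows that $\sqrt{rn}\,\Theta_k$ has the singular values of a standard Gaussian matrix with $r$ columns and at least $0.98n$ rows. Hence $\sigma_r(\Theta_k)\ge1/(2\sqrt r)$.

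By induction, the rows of $M_k$ lie in the span of the even-indexed $Q_j$ with $j\le k$. Its columns lie in the span of the odd-indexed ones. Let $V_k$ be an orthonormal basis for the subspace defining $\tilde{\mathcal P}_k$, and set $\beta_k=\sigma_r(Q_k^\top V_k)$. Thus $\beta_0=1$. For even $k$,
$$Q_{k+1}^\top M_{k+1}V_k=\theta a_k\Theta_kQ_k^\top V_k .$$
For odd $k$, the same identity holds with $M_{k+1}^\top$. Using $\|M_{k+1}\|\le9/\sqrt r$, we obtain
$$\sigma_r(M_{k+1})\ge\frac{\theta a_k\beta_k}{2\sqrt r},\qquad\beta_{k+1}\ge\frac{\theta a_k\beta_k}{18}.$$
Consequently, $\|D\|/\sigma_r(M_k)$ is bounded for $1\le k\le K$ by a constant depending only on $\theta$ and $K$.

**Step 4: The true run follows for $K$ half-steps.** Let $z_k=\|\hat W_k-M_k\|_F$. The $M_k$ depend only on $D$, so $\|\mathcal B'(M_k)\|_2\le\epsilon$ for $k\le K$. Moreover,
$$\hat w_k-a_ku=\mathcal B(M_k-\hat W_k)+(\mathcal B_0-\mathcal B)(M_k)-\mathcal B'(M_k).$$
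Thus $\|\hat w_k-a_ku\|_2\le7z_k+3\epsilon$.

For $k\ge1$, let $P,\tilde P$ be the rank-$r$ projectors defining $\mathcal P_k,\tilde{\mathcal P}_k$. Since $\mathcal P_k\hat W_k=\hat W_k$, we have $\sigma_r(M_k)\|\tilde P(I-P)\|_F\le z_k$. Hence $\|P-\tilde P\|_F\le\sqrt2\,z_k/\sigma_r(M_k)$. Subtracting the two recursions gives
$$z_{k+1}\le z_k+\theta\Big(7(7z_k+3\epsilon)+\epsilon+\frac{\sqrt2\,\|D\|}{\sigma_r(M_k)}z_k\Big),$$
where the last term is absent for $k=0$. By Step 3,
$$\max_{k\le K}z_k\le C_{\theta,K}\,\epsilon,\qquad\|\hat w_K\|_2\le(1-\theta/4)^K+C_{\theta,K}\,\epsilon. \tag{13}$$

**Step 5: A region the run cannot leave.** Define $\phi(W)=\min_{\|w\|_2=1}\|\mathcal B^*(w)W^\top\|_*$. If $W=WP$ for a projector $P$ of rank at most $2r$, then
$$\|\mathcal B^*(w)W^\top\|_*\le\|\mathcal B^*(w)P\|_F\|W\|_F\le7\|w\|_2\|W\|_F. \tag{14}$$
In particular, $\phi$ is 7-Lipschitz on matrices of rank at most $r$.

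Let $M=M_K$, with $K$ large enough that $\langle D,M\rangle\ge1/2$. Then $\|DM^\top\|_*\ge1/2$ and $\|M\|_*\ge\langle D,M\rangle/\|D\|\ge\sqrt r/4.2$. For an independent copy $D'$ of $D$, (G2) gives
$$\mathbb E\|D'M^\top\|_*\ge\frac{\sqrt{n_1}-\sqrt r}{\sqrt{rn}}\,\|M\|_*\ge\frac15 .$$

Condition on $y$ and $D$, and fix a unit vector $w=\alpha u+w'$ with $w'\perp u$. Then $\mathcal B_0^*(w)$ has the law of $\alpha D+\|w'\|_2D'$. By Jensen's inequality and the symmetry of $D'$,
$$\mathbb E\|\mathcal B_0^*(w)M^\top\|_*\ge\max\{|\alpha|/2,\ \|w'\|_2/5\}\ge0.14 .$$
This norm is $(2/\sqrt{rn})$-Lipschitz in the underlying standard Gaussian matrix. It is therefore at least $1/8$, except with probability $e^{-crn}$. Take a union bound over a $10^{-3}$-net of the unit sphere, and use (14) and $\|\mathcal B-\mathcal B_0\|\le\epsilon$. This gives $\phi(M)\ge1/10$.

Whenever $\|\hat W_{2t}-M\|_F\le1/140$, we now have $\phi(\hat W_{2t})\ge1/20$ and $\|\hat W_{2t}\|_F\le3$. By (14), iteration $t$ then satisfies the hypothesis of Lemma 4 with $\tau=1/60$.

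Suppose $t_1\ge K/2$ is the first index outside this ball. Lemma 4 gives
$$\|\hat W_{2t_1}-M\|_F\le z_K+C\|\hat w_K\|_2 ,$$
with $C$ absolute. By (13), choosing $K$ large and then $\epsilon$ small makes the right side less than $1/140$, a contradiction. So the run stays in the ball. Before half-step $K$, (13) gives $\|\hat W_k\|_F\le3$ as well. ∎

### F. Proof of Theorem 4

By (7) we may assume $\delta\le1/20$. By (9), $\ell e_k+3\xi\le0.05\sigma_\star$ for all $k$.

Fix $k=2t+1$, and use the orthogonal decomposition
$$E_k=\mathcal P_{k-1}E_k+\mathcal P_k(I-\mathcal P_{k-1})E_k+E^\perp .$$
Both projections fix $W_k$, and $X_\star=X_\star X_\star^\dagger X_\star$. Hence
$$E^\perp=-(I-P_{L_{t+1}})E_kX_\star^\dagger E_k(I-P_{R_t}).$$
This matrix has rank at most $r_\star$ and Frobenius norm at most $e_k^2/\sigma_\star$. By Lemma 1,
$$F_k+0.45e_k^2\le\langle\nabla f(W_k),E_k\rangle\le\Gamma_te_k+(\ell e_k+3\xi)\frac{e_k^2}{\sigma_\star}.$$
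Using $\Gamma_te_k\le\Gamma_t^2+e_k^2/4$, we obtain
$$F_{2t+1}+0.15\,e_{2t+1}^2\le\Gamma_t^2. \tag{15}$$
Together with (5), this gives $(1+\eta/4)F_{2t+2}\le F_{2t}$. Iterating and applying (9) proves the error bound.

For the initialization, let $X$ have rank at most $r$, and let $X^+$ be a best rank-$r$ approximation of $X-\nabla f(X)$. Denote their errors by $E$ and $E^+$. Comparison with $X_\star$ gives $\|E^+\|_F^2\le2\langle N-\Delta E,E^+\rangle$. Thus
$$\|E^+\|_F\le2\delta\|E\|_F+10\xi.$$
Start at zero, where the error is at most $\kappa\sqrt{r_\star}\,\sigma_\star$. The first step produces the spectral initialization, and both claims follow from (7). ∎

### G. Proof of Lemma 5

Let $J=2T+2$. If $|n_1-n_2|\ge n/J$, Lemma 2(a) proves the claim. Assume otherwise, so that $\sqrt{n_2/n_1}\le1+1/J$.

**Reduction to queries.** Let $G=\sqrt m\,N/\nu$ and $\mathcal A'=(I-ss^\top/\nu^2)\mathcal A$. These are independent, and
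$$\nabla f(W_k)=\mathcal A'^*\mathcal A'(E_k)+\big(\langle N,E_k\rangle/\nu^2-1\big)N .$$
Given $\mathcal A'$, APGD can therefore be simulated in rounds. Each round makes one right query and then one left query to $G$, each of dimension at most $r$. Round 1 queries the row and column spaces of $X_\star$, which reveals $\langle N,X_\star\rangle$. Round $t+2$ queries $R_t$ and then $L_{t+1}$.

Orthogonalize each query against earlier ones on the same side, and pad it to $r$ columns. This gives matrices $V=[V_1,\dots,V_J]$ and $U=[U_1,\dots,U_J]$ with orthonormal columns. The span of $V$ contains the columns of every $R_t$ with $t\le2T$. It suffices to prove $\sigma_{\min}(GV)\ge c\sqrt n/J$.

**Fresh Gaussian blocks.** By (G4), the part of $GV_j$ orthogonal to $U_1,\dots,U_{j-1}$ is standard Gaussian on that complement, given the past. Complete it with independent entries to a standard Gaussian $n_1\times r$ matrix $H_j$. Likewise, complete the part of $G^\top U_j$ orthogonal to $V_1,\dots,V_j$ to a standard Gaussian matrix $B_j$. Each new block is independent of the past. By construction,
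$$GV_j=H_j+\sum_{i<j}U_i\big(B_i^\top V_j-U_i^\top H_j\big).$$
Stack the blocks into $H$ and $B$, and let $[\cdot]_<$ keep the strictly upper block-triangular part. Then
$$GV=H+U[B^\top V]_<-U[U^\top H]_< .$$

The blocks $U_i^\top H_j$ with $i<j$ have independent standard Gaussian entries, because $U_i$ is chosen before $H_j$. The same holds for the blocks $B_i^\top V_j$ with $i\ge j$. By Jensen's inequality, deleting prescribed entries of a Gaussian matrix does not increase its expected norm.

Let $\zeta=\epsilon/J$, where $\epsilon$ is a small absolute constant. Since $T^3r\le cn$, facts (G1) and (G2) give, with probability at least $1-Ce^{-cn/J^2}$,
$$\|[U^\top H]_<\|\le\zeta\sqrt{n_1},\qquad\|B^\top V-[B^\top V]_<\|\le\zeta\sqrt{n_1},$$
$$\|H^\top H/n_1-I\|\le\zeta,\qquad\|B\|\le(1+1/J+\zeta)\sqrt{n_1}.$$

**A nilpotent perturbation.** Define
$$\Xi=\frac1{n_1}\big(H^\top U-([U^\top H]_<)^\top\big)\,[B^\top V]_< .$$
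The first matrix factor is upper block-triangular, and the second is strictly so. Hence $\Xi^J=0$. The preceding estimates give
$$\|\Xi\|\le1+2/J,\qquad\|H^\top GV/n_1-(I+\Xi)\|\le C\zeta .$$
The finite Neumann series gives $\|(I+\Xi)^{-1}\|\le e^2J$. For small $\epsilon$, it follows that $\sigma_{\min}(H^\top GV)\ge n_1/(8J)$. Dividing by $\|H\|\le2\sqrt{n_1}$ completes the proof. ∎

### H. Proof of Theorem 5

**Part (a).** By Lemma 5 or Lemma 2(a), all iterations $t\le2T$ are $\tau$-exposed, with $\tau=c\gamma_T$. As in case (i) of Theorem 2, $b_0\ge-\xi e_0/\sqrt r$. Lemma 3 proves the bound for $t\le2T$.

Under the additional hypotheses, (15) holds from iteration $T$ onward. For $T\le t<2T$, (6) gives $\tau^2\xi^2\le2\Gamma_t^2+2.5e_{2t+1}^2$. Combining this with (15),
$$F_{2t+1}+0.06\tau^2\xi^2\le2\Gamma_t^2 .$$
Set $\Phi_t=F_{2t}+0.06\tau^2\xi^2$. By (5), $(1+\eta/8)\Phi_{t+1}\le\Phi_t$ on this range. Also, $\Phi_T\le\Phi_0\le CS^2\xi^2$. The lower bound on $T$ therefore gives $\Phi_{2T}\le0.03\tau^2\xi^2$.

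Since the loss never increases, every $t\ge2T$ satisfies
$$-5\xi e_{2t}\le F_{2t}\le-0.03\tau^2\xi^2 .$$
Hence $e_{2t}\ge c\gamma_T^2\xi$.

**Part (b).** The proof of (12), and of $e_0\le C\sqrt\Lambda\,\|y\|_2$, used only $r\ge Cr_\star$ and $m\ge Crn$. Since $N=\Psi-\Delta X_\star$,
$$F_0\le-\tfrac14\Lambda\|y\|_2^2+\tfrac\delta2e_0^2+\delta\|X_\star\|_Fe_0\le-\Lambda\|y\|_2^2\Big(\frac14-C\delta-C\frac{\|X_\star\|_F}{\|y\|_2}\Big).$$
Here $\|y\|_2\asymp\nu$, so $F_0\le-c\xi^2$. Descent and (8) give $-5\xi e_k\le F_k\le-c\xi^2$ for every $k$, which proves the claim. ∎
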